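# Ergodic Properties of Adaptive Metropolis Algorithms Without Diminishing Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the random-walk Metropolis algorithm on $\mathbb R^d$ when its proposal covariance is chosen from a set $\mathcal Y$ by an arbitrary rule. The rule may use the whole past, including the current state, and need never slow down. For smooth, well-conditioned log-concave targets, we prove that the worst-case bias per coordinate vanishes as $d\to\infty$ if and only if a Gaussian width $w(\mathcal Y)$ is $o(\sqrt d)$. If $\mathcal Y$ is convex and the parameter moves by at most $\delta$ per step in operator norm, the necessary and sufficient condition is $\min\{w(\mathcal Y)/\sqrt d,\ d\delta\}\to0$. The upper bound is non-asymptotic, holds under a logarithmic Sobolev inequality in place of log-concavity, and gives an approximate Weak Law of Large Numbers.

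## 1 Introduction

Adaptive MCMC algorithms, such as that of Haario, Saksman and Tamminen [9], tune their transition kernel from their own output. This feedback can change the limiting distribution even though every kernel preserves the target. Roberts and Rosenthal [16] showed that it does not under two conditions: a stability condition, now called containment, and Diminishing Adaptation.

Yang [17] asked how much can be deduced from recurrence. Keeping Diminishing Adaptation, he treated compact parameter sets under a minimal drift condition. He also analysed a four-state example in which the proposal is widened after each acceptance and narrowed after each rejection. That algorithm is recurrent on the product of the state and parameter spaces, but has the wrong limit. Later work weakened the stability condition [2, 6], or varied and quantified the way in which adaptation dies out [5, 11, 13]. Adaptation at regeneration times [8] need not diminish, but requires regenerations to be identified. The non-asymptotic analysis in [10] allows a single adaptation.

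We return to Yang's situation, in which the algorithm is recurrent and never stops adapting, and ask when its limit is nevertheless nearly correct. In high dimension, a condition on the size of the parameter set can replace Diminishing Adaptation. Size is measured by a Gaussian width, and the resulting criterion is necessary and sufficient. For instance, $o(d)$ block scales, or a choice among $e^{o(d)}$ covariance matrices, can be tuned by any rule at any speed. A general diagonal covariance cannot. It is safe under every rule exactly when it is restricted to move by $o(1/d)$ per step.

The closest earlier work is by Jourdain, Lelièvre and Miasojedow [12]. For product targets they proved entropy decay for the mean-field limit of random-walk Metropolis, and they studied step sizes that depend on the law of that limit. Our Lemma 4.4 is a pointwise form of their dissipation inequality. Their argument integrates by parts with non-random coefficients, which is impossible when the covariance depends on the trajectory. Our main new tool, Lemma 4.5, shows that after a slight Gaussian smoothing these identities hold approximately at a typical point, simultaneously for all matrices in $\mathcal Y$.

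We use the proposal scaling of [15]. Mixing bounds for a fixed proposal are in [1], and a one-dimensional diffusion limit with adaptation is in [4]. Gaussian width plays a related role, as a measure of low complexity, in Eldan's work on mean-field approximation [7].

Section 2 fixes notation. Section 3 states the results and gives examples. Sections 4 and 5 prove the ergodicity theorem and the weak law of large numbers (WLLN). Section 6 constructs the recurrent schemes which show that the criterion is necessary.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The letters $Z$ and $N$ denote standard Gaussian vectors in $\mathbb R^d$. The quadratic Wasserstein distance is $\mathcal W$, and relative entropy is $\mathrm{KL}$.

### 2.1 The Target Distribution

Let $\pi(dx)=e^{-U(x)}dx$ be a probability measure with $U\in C^2(\mathbb R^d)$, translated to have mean zero. We assume the following for some $m,L,B>0$.

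**(A1)** $\mathrm{KL}(\nu|\pi)\le\frac1{2m}\int|\nabla\log\frac{d\nu}{d\pi}|^2d\nu$ for every probability measure $\nu$ with a smooth positive density.

**(A2)** $\|\nabla^2U(x)\|\le L$ for all $x$.

**(A3)** $|\operatorname{tr}A(\nabla^2U(x)-\nabla^2U(y))|\le B\sqrt d\,\|A\|\,|x-y|$ for all $x,y$ and all symmetric $A$.

Condition (A1) holds if $\nabla^2U\ge mI$. It implies the Poincaré and Talagrand inequalities [3, 14]:
$$\operatorname{Var}_\pi F\le\tfrac1m\,\pi(|\nabla F|^2),\qquad \mathcal W(\nu,\pi)^2\le\tfrac2m\,\mathrm{KL}(\nu|\pi).\tag{2.1}$$

The assumptions hold with constants independent of $d$ for:

- Gaussian laws whose covariance has spectrum in a fixed compact subset of $(0,\infty)$;
- products of a one-dimensional law, possibly multimodal, that satisfies (A1) and whose potential has bounded second and third derivatives;
- logistic regression posteriors with a standard Gaussian prior and a design matrix of bounded operator norm.

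### 2.2 Adaptive MCMC

Fix $\lambda\ge1$. The parameter space $\mathcal Y$ is a nonempty compact set of symmetric matrices $\Sigma$ with $\lambda^{-1}I\le\Sigma\le\lambda I$. From $x$, the kernel $P_\Sigma$ proposes $x+(\Sigma/d)^{1/2}Z$ and accepts with probability $\psi(D)$, where
$$D=U\big(x+(\Sigma/d)^{1/2}Z\big)-U(x),\qquad\psi(t)=\min\{1,e^{-t}\}.$$

An *adaptive scheme* is any process $(X_n,\Gamma_n)$ in $\mathbb R^d\times\mathcal Y$, with a fixed starting point $X_0=x$, such that
$$P[X_{n+1}\in A\mid\mathcal G_n]=P_{\Gamma_n}(X_n,A),\qquad \mathcal G_n=\sigma(X_0,\dots,X_n,\Gamma_0,\dots,\Gamma_n).$$
It has *speed* $\delta\in[0,\infty]$ if $\|\Gamma_{n+1}-\Gamma_n\|\le\delta$ for all $n$. Speed $\infty$ imposes no restriction. We measure the error by
$$W_n=\mathcal W(\mathcal L(X_n),\pi).$$
In any orthonormal basis, $W_n^2/d$ bounds the average squared Wasserstein error of the $d$ coordinate marginals.

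The *width* of $\mathcal Y$ is
$$w(\mathcal Y)=\max_{|v|=1}E\max_{\Sigma\in\mathcal Y}v^T\Sigma Z.$$
It lies between $0$ and $\lambda\sqrt d$.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $m,L,B,\lambda$.

## 3 The Ergodicity Criterion And The Weak Law Of Large Numbers

### 3.1 The Main Results

Put
$$\omega=d^{-1/2}+\min\big\{w(\mathcal Y)/\sqrt d,\ \sqrt{d\delta}\big\}.$$

**Theorem 3.1 (Ergodicity Theorem).** *Assume (A1)–(A3). Every adaptive scheme of speed $\delta$ satisfies*
$$W_n\le C\omega^{1/10}\sqrt d\qquad\text{for all } n\ge C\big(|x|^2+d\log(2+1/\omega)\big).$$

**Theorem 3.2 (WLLN).** *Under the same conditions, every $1$-Lipschitz map $F:\mathbb R^d\to\mathbb R^k$ satisfies*
$$\limsup_{n\to\infty}\ \frac1d\,E\Big|\frac1n\sum_{i=1}^nF(X_i)-\pi(F)\Big|^2\le C\omega^{1/5}.$$

With $F(x)=x$, this bounds the average squared error of the $d$ estimated means.

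**Theorem 3.3 (Converse).** *Assume (A2), (A3) and $\nabla^2U\ge mI$. Suppose that $\mathcal Y$ is convex or that $\delta=\infty$, and let $w=w(\mathcal Y)>0$. There is an adaptive scheme of speed $\delta$ such that, from every starting point,*
$$\limsup_{n\to\infty}W_n\ge c\,w\min\{1,\delta w^2\}-C.$$

Theorems 3.1 and 3.3 together give the criterion.

**Corollary 3.4.** *For each $d$, let $\pi_d,\mathcal Y_d,\delta_d$ be as in Theorem 3.3, with $m,L,B,\lambda$ fixed. Let $\mathrm{Bias}_d$ be the supremum of $\limsup_nW_n$ over all adaptive schemes of speed $\delta_d$. Then*
$$\frac{\mathrm{Bias}_d}{\sqrt d}\to0\quad\Longleftrightarrow\quad\min\Big\{\frac{w(\mathcal Y_d)}{\sqrt d},\ d\delta_d\Big\}\to0.$$
*In particular, for unrestricted adaptation the condition is $w(\mathcal Y_d)=o(\sqrt d)$, whatever the targets.*

The criterion is exact, but the two quantitative bounds do not match, and we do not claim that the exponent $1/10$ is optimal. The conclusion concerns the average coordinate, so a vanishing fraction of the coordinates may remain biased.

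### 3.2 The Width Condition

Fix $\Sigma_0\in\mathcal Y$. Replacing $\Sigma$ by $\Sigma-\Sigma_0$ in the definition does not change the width.

**(a)** If, for each $v$, the vectors $(\Sigma-\Sigma_0)v$ span at most $k$ dimensions, then $w(\mathcal Y)\le\lambda\sqrt k$. This covers a global scale, $k$ block scales, and linear combinations of $k$ fixed matrices. It also covers a completely free covariance on a fixed $k$-dimensional subspace. All of these are safe when $k=o(d)$.

**(b)** If $\mathcal Y$ has $M$ elements, then $w(\mathcal Y)\le\lambda\sqrt{2\log M}$. The case $M=2$ includes the $d$-dimensional analogue of the example in [17, Section 6.1].

**(c)** For the diagonal matrices with entries in $[1,2]$, taking $v=(1,\dots,1)/\sqrt d$ gives $w(\mathcal Y)\ge c\sqrt d$. This family is therefore safe exactly when $\delta=o(1/d)$. So is the family of all matrices with spectrum in $[1,2]$.

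**(d)** For $\mathcal Y=\{I+zz^T:|z|\le1\}$ we have $\max_z(v\cdot z)(z\cdot Z)=(|Z|+v\cdot Z)/2$, so $w(\mathcal Y)=E|Z|/2$. A single freely adapted direction is already unsafe.

For comparison, the coupling of [16], run for $d$ steps with the total variation bound $C\sqrt d\,\delta$ between successive kernels, requires $\delta=o(d^{-5/2})$.

## 4 The Proof Of The Ergodicity Theorem

We will deduce Theorem 3.1 from the following lemma, in which the speed is unrestricted.

**Lemma 4.1.** *Assume (A1)–(A3). Let $\varepsilon\ge d^{-1/2}$ and $w(\mathcal Y)\le\varepsilon\sqrt d$. Every adaptive scheme satisfies $W_n^2\le Cd\varepsilon^{1/5}$ for all $n\ge C(|x|^2+d\log(2+1/\varepsilon))$.*

Its proof is in Section 4.4.

### 4.1 The Drift Condition

For a point $x$ and a matrix $\Sigma\in\mathcal Y$, write
$$p=\nabla U(x),\qquad q=(\Sigma/d)^{1/2}p,\qquad u=|q|,\qquad b=\frac{\operatorname{tr}\Sigma\nabla^2U(x)}{2d}.$$
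Note that $|b|\le\lambda L/2$.

**Lemma 4.2.** *We have $|\nabla U(x)|\le C(|x|+\sqrt d)$. Every adaptive scheme satisfies $E|X_n|^2\le C(|x|^2+d)$ for all $n$. There is a constant $K\le C$ such that, for $n\ge C|x|^2$,*
$$EU(X_n)\le Cd,\qquad E|X_n|^4\le Cd^2,\qquad P(|X_n|^2>Kd)\le e^{-d}.\tag{4.1}$$

*Proof.* By (2.1), $\pi(|\cdot|^2)\le d/m$. Since $\pi(\nabla U)=0$, the gradient bound follows from (A2).

Let $\nu$ be the law of $x+Z$. Then $\mathrm{KL}(\nu|\pi)=U(x)+O(d)$, and $\mathcal W(\nu,\pi)\ge|x|$ by comparison of means. The integral in (A1) is $E|\nabla U(x+Z)-Z|^2\le C(|\nabla U(x)|^2+d)$. Hence (A1) and (2.1) give
$$c|x|^2-Cd\le U(x)\le C(|\nabla U(x)|^2+d)\le C(|x|^2+d).\tag{4.2}$$

Let $V=e^{U/2}$. Then $P_\Sigma V(x)/V(x)=E\chi(D)$, where $\chi(t)=e^{t/2}$ for $t\le0$ and $\chi(t)=1+e^{-t/2}-e^{-t}\le5/4$ for $t>0$.

Since $E|D-q\cdot Z|\le\lambda L/2$, there is a constant $u_0$ such that $P(D\le-10)\ge0.4$ whenever $u\ge u_0$. In that case $E\chi(D)\le0.8$. When $u<u_0$, (4.2) gives $U(x)\le Cd$. Thus
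$$P_\Sigma V\le0.8\,V+e^{Cd}\qquad\text{for all }\Sigma\in\mathcal Y.\tag{4.3}$$
Consequently $EV(X_n)\le0.8^nV(x)+5e^{Cd}$. The assertions follow from (4.2) and the inequalities of Jensen and Markov. □

### 4.2 One Step Of The Chain

Let $D_0=q\cdot Z+b$, and define
$$\alpha=E\psi(D_0),\qquad\theta=E[e^{-D_0};D_0>0].$$
Let $\xi$ be the increment of $P_\Sigma$ from $x$, and put $M_j=E\,\xi^{\otimes j}$.

We use the Hermite tensors $H_j$, defined by $e^{a\cdot z-|a|^2/2}=\sum_j a^{\otimes j}\cdot H_j(z)/j!$. Different orders are orthogonal under the Gaussian law, and $E(M\cdot H_j(Z))^2=j!\,|M|^2$ for symmetric $M$. Bessel's inequality reads $|E[\phi(Z)H_j(Z)]|^2\le j!\,E\phi(Z)^2$.

**Lemma 4.3.** *Uniformly in $x$ and $\Sigma$,*
$$EU(x+\xi)-U(x)=b\alpha-\theta u^2+O(d^{-1/2}),$$
$$|M_1|\le\sqrt{\lambda/d},\qquad\Big|M_1+\frac{\theta\Sigma p}{d}\Big|+\Big|M_2-\frac{\alpha\Sigma}d\Big|+|M_3|\le\frac Cd.$$

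*Proof.* Let $R=D-q\cdot Z$. Its gradient in $Z$ has norm at most $\lambda L|Z|/d$, so the Gaussian Poincaré inequality gives $\operatorname{Var}R\le C/d$. By the heat equation and (A3),
$$ER=\frac1{2d}\int_0^1E\operatorname{tr}\Sigma\nabla^2U\big(x+(t\Sigma/d)^{1/2}Z\big)\,dt=b+O(d^{-1/2}).$$
Thus $E(D-D_0)^2\le C/d$.

Gaussian integration by parts gives
$$E[\psi(D_0)Z]=-\theta q,\qquad E[D_0\psi(D_0)]=b\alpha-\theta u^2.\tag{4.4}$$
The expected change of $U$ is $E[D\psi(D)]$, and $t\psi(t)$ is $1$-Lipschitz. This proves the first claim.

Next, $M_j=((\Sigma/d)^{1/2})^{\otimes j}E[\psi(D)Z^{\otimes j}]$. The function $\psi$ is $1$-Lipschitz and bounded by $1$, so Bessel's inequality gives
$$|E[\psi(D)Z]|\le1,\qquad|E[\psi(D)Z]+\theta q|\le Cd^{-1/2},$$
$$|E[\psi(D)ZZ^T]-\alpha I|\le\sqrt2+\sqrt d\,|E\psi(D)-\alpha|\le C.$$
Finally, $Z^{\otimes3}=H_3(Z)+3\operatorname{Sym}(I\otimes Z)$ gives $|E[\psi(D)Z^{\otimes3}]|\le\sqrt6+3\sqrt d$. □

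Write $\langle a,a'\rangle=a^T\Sigma a'/d$, so that $\langle p,p\rangle=u^2$. For any vector $g$, put
$$h=g+p,\qquad\eta=2b+\langle g,p\rangle,\qquad Q=b\alpha-\theta u^2-\theta\langle g,p\rangle-\frac\alpha2\langle g,g\rangle.$$
Later $g$ will be the score of a smoothed law, and $Q$ will be the leading term in the change of free energy.

**Lemma 4.4.** *For every $u_1<\infty$ there is $c_1>0$, depending only on $u_1,\lambda,L$, such that*
$$Q\le-c_1\langle h,h\rangle\,\mathbb I\{u\le u_1\}+|\eta|.$$

*Proof.* Substituting $g=h-p$ gives
$$Q=-\frac\alpha2\langle h,h\rangle+\Big(\frac\alpha2-\theta\Big)\langle h,p\rangle+\frac\alpha2\eta.\tag{4.5}$$
By Jensen's inequality, $\alpha\ge e^{-u-|b|}$. This settles the case $u=0$.

For $u>0$, put $\beta=2b/u^2$ and $\theta_r=E[e^{-rD_0};D_0>0]$. The density of $D_0$ at $-t$ is $e^{-\beta t}$ times its density at $t$. Hence $\alpha=\theta_\beta+\theta_1$, and
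$$\alpha-2\theta=\theta_\beta-\theta_1=(1-\beta)\tau,\qquad\tau=\operatorname{avg}_rE[D_0e^{-rD_0};D_0>0]\ge0.$$
Here the average is over $r$ between $\beta$ and $1$.

Let $y=u^2-2b$. Then $\langle h,p\rangle=y+\eta$ and $\alpha/2-\theta=\tau y/(2u^2)$. By Cauchy–Schwarz,
$$y(y+\eta)\le(y+\eta)^2-y\eta\le u^2\langle h,h\rangle-y\eta.$$
Inserting this in (4.5) gives
$$Q\le-\frac{\alpha-\tau}2\langle h,h\rangle+\theta\eta.$$

It remains to bound $\alpha-\tau$ from below. By (4.4) and the same reflection identity,
$$(1-\beta)(\alpha-\tau)=2\theta-\beta\alpha=\frac2{u^2}E\big[D_0(e^{-\beta D_0}-e^{-D_0});D_0>0\big].$$
Using continuity when $\beta=1$, we obtain
$$\alpha-\tau=\frac2{u^2}\operatorname{avg}_rE[D_0^2e^{-rD_0};D_0>0]\ge0.$$

Now let $u\le u_1$. If $|1-\beta|\ge2$, then $\tau\le\alpha/2$, so $\alpha-\tau\ge\frac12e^{-u_1-|b|}$. Otherwise $r\le3$, and
$$\alpha-\tau\ge2e^{-6u_1}P(1\le D_0/u\le2).$$
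This is bounded below because $D_0/u$ is normal with variance $1$ and mean of absolute value at most $3u_1/2$. □

### 4.3 Uniform Integration By Parts

Fix $s\in(0,1]$ and a time $n$ at which (4.1) holds. Let
$$Y=X_n+\sqrt s\,N,$$
where $N$ is independent of the algorithm. Let $f=f_n$ be the density of $Y$, and from now on take $g=\nabla\log f(Y)$. Since $g=-E[N\mid Y]/\sqrt s$,
$$E|g|^2\le d/s,\qquad E|g|^4\le Cd^2/s^2.\tag{4.6}$$

The Gaussian kernel decreases with distance, so $E[|X_n-y|^2\mid Y=y]\le E|X_n-y|^2$. It follows that $\log f$ and its first two derivatives grow at most quadratically. This justifies the integrations by parts below.

For fixed $\Sigma$, both expressions inside the absolute values in the next lemma have mean zero. The lemma shows that they are small even when $\Sigma$ is chosen after seeing $Y$.

**Lemma 4.5.** *Under the conditions of Lemma 4.1,*
$$E\max_{\Sigma\in\mathcal Y}\Big|\frac{\operatorname{tr}\Sigma\nabla^2f(Y)}{f(Y)}\Big|\le Cd\varepsilon s^{-3/2},\tag{4.7}$$
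$$E\max_{\Sigma\in\mathcal Y}\big|\operatorname{tr}\Sigma\nabla^2U(Y)+g^T\Sigma\nabla U(Y)\big|\le Cd(\sqrt s+\varepsilon/s).\tag{4.8}$$

*Proof.* Put $t=s^2/2$ and add the noise in two independent stages:
$$Y'=X_n+\sqrt{s-t}\,N_1,\qquad Y=Y'+\sqrt t\,N_2.$$
Let $\tilde f$ be the density of $Y'$, and let $\tilde g=\nabla\log\tilde f(Y')$. Then $E|\tilde g|^2\le2d/s$ and $E[\tilde g\mid Y]=g$.

Let $\Phi$ be either $\nabla\log\tilde f$ or $\nabla U$. Convolve $\operatorname{div}(\tilde f\,\Sigma\Phi)$ with the density of $\sqrt tN_2$, move the derivative onto that density, and divide by $f$. This gives
$$E\big[\operatorname{tr}\Sigma\nabla\Phi(Y')+\tilde g^T\Sigma\Phi(Y')\,\big|\,Y\big]=-t^{-1/2}E\big[N_2^T\Sigma\Phi(Y')\,\big|\,Y\big].\tag{4.9}$$

For every vector $a$,
$$E\max_\Sigma|Z^T\Sigma a|\le E\max_{\Sigma,\Sigma'}Z^T(\Sigma-\Sigma')a+E|Z^T\Sigma_0a|\le(2w(\mathcal Y)+\lambda)|a|.$$
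Since $N_2$ is independent of $Y'$, the expected maximum over $\Sigma$ of the absolute value of (4.9) is therefore at most
$$C\varepsilon\sqrt d\,s^{-1}E|\Phi(Y')|.$$

For $\Phi=\nabla\log\tilde f$, the left side of (4.9) equals $\operatorname{tr}\Sigma\nabla^2f(Y)/f(Y)$. This proves (4.7).

For $\Phi=\nabla U$, Lemma 4.2 gives $E|\Phi(Y')|\le C\sqrt d$. On the left side of (4.9), replace $\nabla^2U(Y')$ and $\nabla U(Y')$ by their values at $Y$. Uniformly in $\Sigma$, the integrand changes by at most
$$C(\sqrt d+|\tilde g|)\sqrt t\,|N_2|,$$
whose expectation is at most $Cd\sqrt s$. Since $E[\tilde g\mid Y]=g$, this proves (4.8). □

### 4.4 The Proof Of Lemma 4.1

Let $n_0=\lceil C|x|^2\rceil$ be a time from which (4.1) holds. Then $W_n^2\le Cd$ for $n\ge n_0$, so we may assume $\varepsilon\le1$ and $d\ge2\lambda^2$. Take $s=\varepsilon^{2/5}$, and note that $s\sqrt d\ge1$. Define the free energy
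$$\mathcal F_n=EU(X_n)+\int f_n\log f_n.$$
By (A2),
$$|\mathcal F_n-\mathrm{KL}(f_n|\pi)|\le Lsd/2.\tag{4.10}$$

For $n\ge n_0$, write $\mathcal F_{n+1}-\mathcal F_n=\mathrm I+\mathrm{II}+\mathrm{III}$, where
$$\mathrm I=E[U(X_{n+1})-U(X_n)],\qquad \mathrm{II}=\mathrm{KL}(f_{n+1}|f_n),\qquad \mathrm{III}=\int(f_{n+1}-f_n)\log f_n.$$
All the quantities of Sections 4.1 and 4.2 are now evaluated at $(x,\Sigma)=(X_n,\Gamma_n)$.

#### 4.4.1 The Estimation Of I And II

Lemma 4.3 gives
$$\mathrm I=E[b\alpha-\theta u^2]+O(d^{-1/2}).\tag{4.11}$$

Given $\mathcal G_n$, the density of $N+\xi/\sqrt s$ with respect to the standard Gaussian law is
$$\ell(z)=E_\xi\exp\Big(\frac{\xi\cdot z}{\sqrt s}-\frac{|\xi|^2}{2s}\Big)=\sum_{j\ge0}\frac{M_j\cdot H_j(z)}{j!\,s^{j/2}}.$$
The $j$-th term has squared Gaussian $L^2$ norm $|M_j|^2/(j!\,s^j)$.

If $\xi'$ is an independent copy of $\xi$, generated by $Z'$, then $|M_j|^2=E(\xi\cdot\xi')^j$. Moreover, $|\xi\cdot\xi'|\le S/\sqrt d$, where $S=|Z^T\Sigma Z'|/\sqrt d$ satisfies
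$$Ee^S\le2(1-\lambda^2/d)^{-d/2}\le C.$$
Since $s\sqrt d\ge1$, for every $k\ge1$,
$$\sum_{j\ge k}\frac{|M_j|^2}{j!\,s^j}\le C(s\sqrt d)^{-k}.\tag{4.12}$$

Relative entropy is jointly convex and is bounded by the $\chi^2$ divergence. Using $|M_1|^2\le\lambda/d$ and (4.12) with $k=2$, we get
$$\mathrm{II}\le E(\ell(N)-1)^2\le\frac{C}{ds^2}.\tag{4.13}$$

#### 4.4.2 The Estimation Of III

We have $\mathrm{III}=E[(\ell(N)-1)\log f(Y)]$. Decompose
$$\ell(z)-1=-\frac{\theta\,p^T\Sigma z}{d\sqrt s}+\frac{\alpha(z^T\Sigma z-\operatorname{tr}\Sigma)}{2ds}+\rho(z).$$
Given $\mathcal G_n$, the variable $\rho(N)$ has mean zero. Its second moment is at most $C/(d^2s^4)$, by Lemma 4.3 for orders $j\le3$ and by (4.12) for orders $j\ge4$.

The Gaussian Poincaré inequality and (4.6) give
$$E\operatorname{Var}(\log f(Y)\mid\mathcal G_n)\le sE|g|^2\le d.$$
Hence $|E[\rho(N)\log f(Y)]|\le Cd^{-1/2}s^{-2}$.

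For the other two terms, integrate by parts in $N$, conditionally on $\mathcal G_n$. They contribute
$$E\Big[-\theta\langle g,p\rangle+\frac\alpha{2d}\operatorname{tr}\Sigma\nabla^2\log f(Y)\Big].$$
Now $\nabla^2\log f(Y)=\nabla^2f(Y)/f(Y)-gg^T$. By (4.7) and $d^{-1/2}\le\varepsilon$,
$$\mathrm{III}\le E\Big[-\theta\langle g,p\rangle-\frac\alpha2\langle g,g\rangle\Big]+\frac{C\varepsilon}{s^2}.\tag{4.14}$$

#### 4.4.3 The Recursion

Adding (4.11), (4.13) and (4.14) gives
$$\mathcal F_{n+1}-\mathcal F_n\le EQ+C\varepsilon/s^2.$$
Put $J=E|h|^2/d$. We estimate the two terms in Lemma 4.4.

By Lemma 4.2, we can choose a constant $u_1$ with $P(u>u_1)\le e^{-d}$. Then Lemma 4.2, (4.6) and Cauchy–Schwarz give
$$E[\langle h,h\rangle;\,u\le u_1]\ge J/\lambda-Ce^{-d/2}/s.$$

Next, $d\eta=\operatorname{tr}\Gamma_n\nabla^2U(X_n)+g^T\Gamma_n\nabla U(X_n)$. Replacing $X_n$ by $Y$ in this expression costs at most $C(\sqrt d+|g|)\sqrt s\,|N|$. Since $|g|\le|h|+|p|$ and $E|p|^2\le Cd$, (4.8) yields
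$$E|\eta|\le C(\sqrt s+\varepsilon/s)+C\sqrt{sJ}.$$

Apply Lemma 4.4, and absorb $C\sqrt{sJ}$ by Young's inequality. Since $\sqrt s=\varepsilon/s^2=\varepsilon^{1/5}$,
$$\mathcal F_{n+1}-\mathcal F_n\le-cJ+C\varepsilon^{1/5}.$$
By (4.10), (A1) and (A2),
$$\mathcal F_n\le\frac1{2m}E|g+\nabla U(Y)|^2+\frac{Lsd}2\le Cd(J+s).$$
Therefore, with $c<1$,
$$\mathcal F_{n+1}\le(1-c/d)\mathcal F_n+C\varepsilon^{1/5}.$$

Since $f_{n_0}\le s^{-d/2}$, (4.1) gives $\mathcal F_{n_0}\le Cd\log(2+1/\varepsilon)$. Thus $\mathcal F_n\le Cd\varepsilon^{1/5}$ once $n\ge n_0+Cd\log(2+1/\varepsilon)$. For such $n$, (2.1) and (4.10) give
$$W_n^2\le2sd+\frac4m\,\mathrm{KL}(f_n|\pi)\le Cd\varepsilon^{1/5}.\qquad\square$$

### 4.5 The Proof Of Theorem 3.1

Let $T\le Cd\log(2+1/\omega)$ be the number of steps required by Lemma 4.1 when $\varepsilon=\omega$ and the squared norm of the starting point is at most $Kd$. We prove the stronger statement
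$$E\,\mathcal W\big(\mathcal L(X_n\mid\mathcal G_{n-T}),\pi\big)^2\le Cd\omega^{1/5}\qquad\text{for } n\ge C|x|^2+T.\tag{4.15}$$
Theorem 3.1 follows because $\mathcal W(\cdot,\pi)^2$ is convex.

Given $\mathcal G_{n-T}$, the next $T$ steps form an adaptive scheme with parameter space
$$\mathcal Y'=\{\Sigma\in\mathcal Y:\|\Sigma-\Gamma_{n-T}\|\le T\delta\}.$$
Its width is at most $\min\{w(\mathcal Y),T\delta\sqrt d\}$.

We claim that $w(\mathcal Y')\le C'\omega\sqrt d$ for a constant $C'\ge1$. This is clear if $\omega>1$ or $w(\mathcal Y)\le\omega\sqrt d$. Otherwise $d\delta\le\omega^2\le1$, and so
$$T\delta\le C\omega^2\log(2+1/\omega)\le C\omega.$$

On the event $\{|X_{n-T}|^2\le Kd\}$, apply Lemma 4.1 conditionally, with $\varepsilon=C'\omega$. On its complement, Lemma 4.2 bounds the conditional squared distance by $C(d+|X_{n-T}|^2)$. By (4.1), the complement contributes at most $Cde^{-d/2}\le Cd\omega^{1/5}$. This proves (4.15). □

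## 5 The Proof Of The WLLN

*Proof of Theorem 3.2.* With $T$ as in (4.15), write $F(X_i)-\pi(F)=A_i+R_i$ for $i\ge T$, where
$$A_i=F(X_i)-E[F(X_i)\mid\mathcal G_{i-T}],\qquad R_i=E[F(X_i)\mid\mathcal G_{i-T}]-\pi(F).$$
By Lemma 4.2, the $A_i$ are bounded in $L^2$. Also $E[A_i\cdot A_j]=0$ whenever $|i-j|\ge T$. Their averages therefore tend to zero in $L^2$.

Since $F$ is $1$-Lipschitz, $|R_i|\le\mathcal W(\mathcal L(X_i\mid\mathcal G_{i-T}),\pi)$. By (4.15), $E|R_i|^2\le Cd\omega^{1/5}$ for all large $i$. Convexity gives the same asymptotic bound for the averages of the $R_i$. □

## 6 Recurrence Without Ergodicity

By (4.3), every adaptive scheme returns to a fixed compact set infinitely often. We now show that some of these schemes are badly biased when the criterion fails. Throughout this section $\nabla^2U\ge mI$.

### 6.1 The Construction

Choose a unit vector $v$ attaining $w=w(\mathcal Y)$, and fix $\Sigma_0\in\mathcal Y$. Define
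$$F_0(x)=v^T\Sigma_0\nabla U(x),\qquad F_1(x)=\max_{\Sigma\in\mathcal Y}v^T(\Sigma-\Sigma_0)\nabla U(x).$$
Let $\Sigma^*(x)$ be a measurable maximiser.

**Lemma 6.1.** $\pi(F_1)\ge\sqrt m\,w$.

*Proof.* We use the standard Slepian–Stein interpolation. Let $\phi$ be smooth and convex, with bounded first and second derivatives, and let $X\sim\pi$ be independent of $Z$. Put
$$\zeta_t=\sqrt t\,\nabla U(X)+\sqrt{(1-t)m}\,Z.$$
Integration by parts in $X$ and $Z$ gives, for $0<t<1$,
$$\frac d{dt}E\phi(\zeta_t)=\frac12E\operatorname{tr}\big[\nabla^2\phi(\zeta_t)(\nabla^2U(X)-mI)\big]\ge0.$$
Thus $E\phi(\nabla U(X))\ge E\phi(\sqrt mZ)$. By mollification, this holds for every convex Lipschitz $\phi$. Take $\phi(y)=\max_\Sigma v^T(\Sigma-\Sigma_0)y$. □

The scheme works in blocks of length $T$. For $n=jT+i$ with $0\le i<T$, set
$$\Gamma_n=\Sigma_0+\kappa_i\big(\Sigma^*(X_{jT})-\Sigma_0\big).$$

If $\delta=\infty$, take $T=1$ and $\kappa_0=1$. Then $\Gamma_n=\Sigma^*(X_n)$, and $(X_n,\Gamma_n)$ is a time-homogeneous Markov chain on the product space.

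If $\delta<\infty$, take
$$T=\lfloor c_2w^2\rfloor,\qquad\kappa_i=\min\Big\{1,\ \frac\delta\lambda\min\{i,T-i\}\Big\},$$
where $c_2\le\lambda^{-2}$ is a small constant chosen below. Then $T\le d$. We may assume $T\ge2$, since otherwise $w\le C$ and Theorem 3.3 is trivial. Convexity gives $\Gamma_n\in\mathcal Y$, and $\|\Sigma^*-\Sigma_0\|\le\lambda$ shows that the scheme has speed $\delta$.

In both cases the average $\bar\kappa$ of the $\kappa_i$ satisfies
$$\bar\kappa\ge c\min\{1,\delta w^2\}.\tag{6.1}$$

### 6.2 The Proof Of Theorem 3.3

Put $W=\limsup_nW_n$, which is finite by Lemma 4.2. The functions $F_0$ and $F_1$ are $C$-Lipschitz, and $\pi(F_0)=0$. An optimal coupling and the Poincaré inequality give
$$E|F_0(X_n)|+E|F_1(X_n)-\pi(F_1)|\le C(1+W_n).\tag{6.2}$$

Let $\vartheta_n\in[0,1]$ be the value of $\theta$ at $(X_n,\Gamma_n)$. Here $b>0$, so
$$\theta\ge P(0\le Z_1\le1)\,e^{-u-b}.$$
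By Lemma 4.2, $E\vartheta_n\ge c_3$ for all large $n$, where the constant $c_3>0$ does not depend on the scheme.

Each increment of $X_n$ has conditional second moment at most $\lambda$, and conditional mean of norm at most $\sqrt{\lambda/d}$. Since $i\le d$,
$$E|X_{jT+i}-X_{jT}|\le\sqrt{\lambda i}+i\sqrt{\lambda/d}\le2\sqrt{\lambda i}.$$
Moreover, for $n=jT+i$,
$$v^T\Gamma_n\nabla U(X_n)\ge F_0(X_n)+\kappa_i\big(F_1(X_{jT})-\lambda L|X_n-X_{jT}|\big).$$
Multiply by $\vartheta_n$ and take expectations. Lemma 6.1 and (6.2) give, for all large $n$,
$$E[\vartheta_nv^T\Gamma_n\nabla U(X_n)]\ge\kappa_i\big(c_3\sqrt m\,w-2\lambda^{3/2}L\sqrt i\big)-C(1+W).$$
In both constructions $i\le c_2w^2$. Choose $c_2$ so that the bracket is at least $c_3\sqrt m\,w/2$. Lemma 4.3 then yields
$$d\,E[v\cdot(X_{n+1}-X_n)]\le-c\,\kappa_iw+C(1+W).$$

By Lemma 4.2, $E[v\cdot X_n]$ is bounded, so the Cesàro averages of the left side tend to zero. Therefore $c\,\bar\kappa w\le C(1+W)$. Together with (6.1), this proves Theorem 3.3. □

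## REFERENCES

[1] Andrieu, C., Lee, A., Power, S. & Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* **34**. arXiv:2211.08959.

[2] Atchadé, Y. F. & Fort, G. (2010). Limit theorems for some adaptive MCMC algorithms with subgeometric kernels. *Bernoulli* **16**, 116–154.

[3] Bakry, D., Gentil, I. & Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

[4] Basak, G. K. & Biswas, A. (2013). Diffusive limits for adaptive MCMC for normal target densities. arXiv:1301.4030.

[5] Brown, A. & Rosenthal, J. S. (2024). Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084.

[6] Craiu, R. V., Gray, L., Łatuszyński, K., Madras, N., Roberts, G. O. & Rosenthal, J. S. (2015). Stability of adversarial Markov chains, with an application to adaptive MCMC algorithms. *Ann. Appl. Probab.* **25**, 3592–3623.

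[7] Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* **28**, 1548–1596.

[8] Gilks, W. R., Roberts, G. O. & Sahu, S. K. (1998). Adaptive Markov chain Monte Carlo through regeneration. *J. Amer. Statist. Assoc.* **93**, 1045–1054.

[9] Haario, H., Saksman, E. & Tamminen, J. (2001). An adaptive Metropolis algorithm. *Bernoulli* **7**, 223–242.

[10] Hird, M., Maire, F. & Negrea, J. (2026). A non-asymptotic analysis for learning and applying a preconditioner in MCMC. arXiv:2602.10714.

[11] Hofstadler, J. & Rudolf, D. (2026). Error bounds for simultaneous Wasserstein contractive adaptive increasingly rare MCMC. arXiv:2606.30018.

[12] Jourdain, B., Lelièvre, T. & Miasojedow, B. (2014). Optimal scaling for the transient phase of Metropolis Hastings algorithms: the longtime behavior. *Bernoulli* **20**, 1930–1978.

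[13] Laitinen, P. & Vihola, M. (2024). An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903.

[14] Otto, F. & Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* **173**, 361–400.

[15] Roberts, G. O., Gelman, A. & Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* **7**, 110–120.

[16] Roberts, G. O. & Rosenthal, J. S. (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.* **44**, 458–475.

[17] Yang, C. (2007). Recurrent and ergodic properties of adaptive MCMC. Preprint, University of Toronto.
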